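# State dependent computation driven through a single inhibitory neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite automata have been built from winner-take-all maps by adding directed transition neurons and one input line per symbol. We show that neither is needed. Every finite automaton can be embedded in one threshold-linear map with symmetric excitatory weights, a common excitatory threshold and a single global inhibitory neuron, whose threshold is the only input. Symbols are shallow pulses of this threshold. The map has linear size, its switching time does not depend on the number of states, and a slow analog signal on the same input is routed to the current state. If symbols may be long pulse trains, the wiring need not depend on the automaton at all: one fixed map with $O(\log m)$ units implements every automaton with $m$ states, using $O(m\log m)$ pulses of two kinds per symbol. Both orders are optimal. In contrast, when self-excitation exceeds the leak by much more than the lateral coupling, a dominant unit cannot be displaced unless its rate varies over an exponentially large range. Our constructions use precise all-to-all weights, and their constants are very large.

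## 1 Introduction

A recurrent map is a population of excitatory neurons that compete through a shared inhibitory neuron. Rutishauser and Douglas (2009) showed how two coupled maps can implement a deterministic finite automaton (DFA). Symmetric connections hold the states. For each transition, a special neuron receives the source state and a symbol line, and projects to the target state. An automaton with $m$ states and $n$ transitions takes $O(m+n)$ units. They proposed that cortex could obtain varied computations in this way, by modest changes to a generic circuit.

The same paper describes a second input, the threshold of the inhibitory neuron. Varying it scales the persistent activity, so that an analog signal appears at whichever unit holds the current state. This input seems unable to do anything else. It affects all excitatory units equally, and changing its level merely rescales the memory states without altering their stability. Symmetric weights, moreover, give no obvious way to distinguish a transition from its reverse.

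We show that this input alone can drive an arbitrary DFA in a single symmetric map. The map responds to the rate at which the threshold changes: slow changes are routed, and faster ones are read as symbols. We then remove the dependence of the wiring on the automaton, and determine the order of the smallest map that remains universal. Finally, we prove a lower bound that identifies a regime in which routing is safe at any speed. All proofs concern the nonlinear equations in continuous time, with equal time constants for excitation and inhibition.

## 2 Results

### 2.1 A single map with one input

We use the rate model of Rutishauser and Douglas, with time constant 1 and $f(u)=\max(0,u)$:

$$\dot x_i+x_i=f\Big(\sum_kW_{ik}x_k-\beta_1y-T\Big),\qquad \dot y+y=f\Big(\beta_2\sum_kx_k-T_{inh}(t)\Big).$$

The $N$ excitatory units share the threshold $T\ge0$ and the weights $\beta_1,\beta_2>0$. We call the map *symmetric* if $W$ is symmetric and nonnegative. Put $b=\beta_1\beta_2$, $I=\beta_1y+T$ and $G=\beta_1T_{inh}-T$. Then

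$$\dot{\mathbf x}+\mathbf x=f(W\mathbf x-I\mathbf 1),\qquad \dot I+I=\max\Big(T,\;b\sum_kx_k-G(t)\Big).\tag{1}$$

We treat $G$ as the input. *Noise of size $c$* means arbitrary measurable terms, each bounded by $cG(t)$, added to the arguments of $f$ and to the second argument of the maximum.

A *memory state* is an exponentially stable equilibrium at constant $G>0$, with the inhibitory unit active and no unit exactly at threshold. While the inhibitory unit is active, Eq 1 is homogeneous in $(\mathbf x,I,G)$. Each memory state is therefore $G$ times a fixed pattern, and its Jacobian does not depend on $G$. In the variables $(\mathbf x,I)/G$, the input appears only as an extra leak $\dot G/G$. This is the quantity we control.

### 2.2 Automata driven by the inhibitory threshold

A *pulse* is a positive continuous function on an interval that equals 1 at both ends. A *pulse train* consists of non-overlapping pulses separated by arbitrary gaps, during which it equals 1.

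**Theorem 1.** *Fix $0<\delta<1/2$. There are constants $b,c_0>0$ and two pulses $p_+,p_-$ with values in $[1-\delta,1+\delta]$, all depending only on $\delta$, with the following property. For every $T\ge 0$ and every DFA with $m$ states over the alphabet $\{+,-\}$, there is a symmetric map with $5m+2$ excitatory units that has a state unit and a memory state for each state of the DFA.*

*Start the map in the memory state of the initial state, and apply $G(t)=g(t)p(t)$. Here $p$ is any finite or infinite train of the two pulses, and $g>0$ satisfies $g\ge2T$ and $|\dot g|\le c_0g$. At all times outside the pulses, the unit of the correct state has rate within a factor $1\pm\delta$ of $2g(t)/b$. The other state units have total rate at most $2\delta g(t)/b$. This remains true under noise of size $c_0$.*

An alphabet of $k\ge2$ symbols can be coded in binary, which multiplies the number of states by less than $2k$. We then have $O(n)$ units for $n=km$ transitions, and a time $O(\log k)$ per symbol, independent of $m$.

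**Theorem 2.** *For every $m\ge2$ there are a symmetric map with $O(\log m)$ units, $m$ of its memory states, and two pulses of duration $(\log 2m)^{O(1)}$ with the following property. For every function $\Delta$ from these states to themselves, a single train $p$ of $O(m\log m)$ pulses, applied as $G=gp$ with constant $g>0$, $g\ge2T$, takes each state $q$ into the basin of $\Delta(q)$.*

*Conversely, a map with $m$ memory states has $N\ge\log_2m-1$. For any map and any two pulses, some $\Delta$ requires at least $m\log_2m-1$ consecutive pulses.*

Assigning one train to each symbol runs any $m$-state DFA, over any alphabet, on the same map.

### 2.3 Dividing a map into registers

Both constructions are reduced to checking linear inequalities. A *register system* consists of disjoint finite sets of units $V_1,\dots,V_R$, called registers, together with vectors $h,\sigma$ and a symmetric matrix $J$ on their union $V$. The entries may have either sign. The *field* of unit $i$ at activity $z$ and *level* $D$ is

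$$F_i(z,D)=h_i+\sigma_iD+\sum_kJ_{ik}z_k .$$

A *configuration* $c$ selects one winner $c_j$ in each register. We identify it with its indicator vector. It is *stable* at level $D$ if each winner's field exceeds all other fields in its register by at least $1/2$.

Let $[c,c']$ be the set of activities whose restriction to each $V_j$ is a convex combination of the indicators of $c_j$ and $c'_j$. The other units of $V_j$ are *outsiders*. A move $(c,D)\to(c',D')$ is *valid* if two conditions hold.

**(a)** For all $z\in[c,c']$ and all levels between $D$ and $D'$, every outsider $i\in V_j$ satisfies $F_i\le\frac12(F_{c_j}+F_{c'_j})-\frac12$.

**(b)** If $c_j\ne c'_j$, then $F_{c'_j}\ge F_{c_j}+\frac12$ on $[c,c']$ at level $D'$. For $j>1$ this is required only where register 1 is already at $c'_1$.

After a valid move, $c'$ is stable at $D'$.

**Lemma.** *Let $P\ge30$ bound $R$ and the absolute values of the levels and of the entries of $h,\sigma,J$. Put $\eta=10^{-3}P^{-2}$ and $\nu_0=0.08\,\eta/P$. There is a symmetric map whose excitatory units are $V$ and two further units. Its parameter $b$, and constants $\varepsilon,c_1>0$, depend only on $P$ and are at least $P^{-O(1)}$. For every $c$ stable at $D$, there is a set of values of $(\mathbf x,I)/G$, called* settled at $(c,D)$, *such that the following hold when $G>0$ and $G\ge T$.*

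1. *In a settled state, every winner has rate within a factor $1\pm\eta$ of $2G/b$. The other units of $V$ have total rate at most $2\eta G/b$.*
2. *At constant $G$ and without noise, all states settled at $(c,0)$ converge to one memory state, which is itself settled at $(c,0)$.*
3. *Let $(c,D)\to(c',D')$ be valid, and let the map be settled at $(c,D)$ at time 0. Suppose that*
$$\dot G/G=\varepsilon\nu_0\,(D'+\zeta(t)),\qquad|\zeta(t)|\le\eta/10,\tag{2}$$
*with noise of size $c_1$. Then the map is settled at $(c',D')$ from time $26/\varepsilon$ on, for as long as Eq 2 holds. If $(c',D')=(c,D)$, it is settled throughout.*

The constants do not depend on the sizes of the registers.

The proof is in the appendix and rests on two ideas. Uniform excitation between different registers cancels their share of the global inhibition, so that each register behaves as if it had its own inhibitory neuron. The two further units, which we call hubs, have large and unequal rates. The leak $\dot G/G$ acts in proportion to rate, whereas inhibition acts equally on both. The resulting imbalance between the hubs supplies the level $D$.

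### 2.4 Directed transitions from symmetric weights

We prove Theorem 1 with one register. For each state $q$ take a unit $q$ with $h=\sigma=0$. For each transition from $q$ to $q'$ on the letter $a=\pm1$, take two units $u,v$ with

$$(h_u,\sigma_u)=(-24,\,5a),\qquad(h_v,\sigma_v)=(-8,\,a),\qquad J_{qu}=J_{vq'}=-6,\qquad J_{uv}=0 .$$

The diagonal of $J$ is zero, and all remaining entries are $-30$. There are $5m$ units. Loops $q'=q$ are allowed.

Consider $a=+1$ and $0\le D\le7$. A unit coupled to the winner by $-30$ has field at most $-19$. The other fields are as follows.

| Winner | Own field | Fields of its neighbors |
|---|---|---|
| a state unit | $0$ | outgoing $u$: $5D-30$ for $+$, at most $-30$ for $-$; incoming $v$: $D-14$ for $+$, at most $-14$ for $-$ |
| $u$ | $5D-24$ | $q$: $-6$; $v$: $D-8$ |
| $v$ | $D-8$ | $u$: $5D-24$; $q'$: $-6$ |

In particular, every state unit is stable at level 0. The transition consists of four moves. Fields are affine in $z$, so it suffices to check each move at its two endpoint configurations.

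| Move | Levels | Mean field of the pair | Bound on outsiders | Least advantage in (b) |
|---|---|---|---|---|
| $q\to q$ | $0\to5$ | $0$ | $-5$ | not needed |
| $q\to u$ | $5\to7$ | $(5D-30)/2$ | $D-8$ | $5$ |
| $u\to v$ | $7\to3.5$ | $3D-16$ | $-6$ | $2$ |
| $v\to q'$ | $3.5\to0$ | $(D-14)/2$ | $\max(5D-24,\,D-14)$ | $2$ |

In each row, the third column exceeds the fourth by at least $1/2$ over the stated levels. All four moves are therefore valid. For $a=-1$, negate the levels.

Define the pulse $p_a$ by giving $\dot p_a/p_a$ the values $\varepsilon\nu_0a$ times $5,7,3.5,0$, each for a time $26/\varepsilon$. Then apply the rate $-\varepsilon\nu_0a\eta/20$ until $p_a$ returns to 1. Throughout the pulse, $|\log p_a|\le403\nu_0\le2\eta$.

The return uses half of the tolerance in Eq 2. The other half covers $g$ if $c_0=\min(c_1,\varepsilon\nu_0\eta/20)$. During the return and the gaps we use the trivial move at level 0. By the lemma and induction on the pulses, the map is settled in the correct state outside the pulses. Choosing $P$ so that $3\eta\le\delta$ proves Theorem 1. ∎

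### 2.5 One map for all automata

For Theorem 2 we use the register of section 2.4 as a clock for further registers.

**A machine with six instructions.** Code the states by words $w$ of $\ell=\lceil\log_2m\rceil$ bits. Add two flags, *match* and *done*, which rest at 1 and 0. The instructions are:

- TEST 0 and TEST 1 clear *match* if $w_1$ differs from the named bit, and rotate $w$ left.
- WRITE 0 and WRITE 1 replace $w_1$ by the named bit if *match* is set, and rotate $w$ left.
- NEXT replaces *done* by (*done* or *match*), and sets *match* to the negation of this value.
- RESET restores both flags.

To apply $\Delta$, go through the states $q$ in order. For each one, test the $\ell$ bits of $q$, write the $\ell$ bits of $\Delta(q)$, and apply NEXT. Finish with RESET. The word is overwritten exactly once, at the entry for its original value. The program has $m(2\ell+1)+1$ instructions.

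Each of the $\ell+2$ new bits depends on the instruction and on a fixed set of at most three old bits. We pad these sets to size three.

**Data registers.** Each bit gets three registers, one in each of three layers. Every such register contains a *blank* unit.

- Its *store* register and its *buffer* register also contain units 0 and 1.
- Its *gate* register contains a unit for each instruction and each assignment to the three old bits.

Couple each gate unit with weight 1 to the three store units that it names, and to the buffer unit holding its result. Couple each nonblank buffer unit with weight 1 to the corresponding store unit. All couplings are symmetric.

Including the clock, there are $R=3(\ell+2)+1$ registers. Each data unit has $h_i=\sigma_i=0$ and $J_{ii}=\kappa=4R$. All other couplings between data units are zero. The input $e_i$ to a data unit from other data registers then lies in $[0,R]$, and is zero for blanks.

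At rest, the gate and buffer layers are blank. An instruction is executed by six operations: load gates, erase stores, load buffers, erase gates, load stores, erase buffers. Whenever a layer is loaded, the layer after it in this cycle is blank. Symmetric coupling therefore cannot pass information backwards into it.

**The clock.** Take a fixed binary automaton that reads three letters naming an instruction, reads six more letters, and returns to its start. Each of the last six transitions is assigned the corresponding operation. Register 1 is the register of section 2.4 for this automaton, with $h,\sigma,J$ multiplied by $20R^2$.

The unit $u$ of a clock transition is coupled to the layer on which it operates:

- For an erasure, it is coupled to the blanks with weight $2\kappa$.
- For a load, it is coupled to the *enabled* units with weight $\omega=\kappa-r+\frac12$.

For gates, $r=3$, and the enabled units are those of the current instruction. For the other layers, $r=1$, and all nonblank units are enabled. There are no other couplings to the clock. The layer changes during the clock's move $q\to u$.

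**Validity.** The data add between 0 and $2\kappa R=8R^2$ to any clock field. The clock's margins were at least $10R^2$, so (a) and (b) still hold there.

In a data register that is not changing, the winner receives at least as much clock input as any other unit. Indeed, such a register receives clock input only during $u\to v$, just after it has been loaded or erased. Its winner thus leads by at least $\kappa-R$.

In an erasure, the pair has mean field at least $\kappa/2=2R$, and outsiders have field at most $R$. Once the clock is at $u$, the blank leads by at least $2\kappa-\kappa-R$.

In a load, exactly one enabled unit has $e_i=r$, and it is the correct new winner. The other enabled units have $e_i\le r-1$, and disabled units have $e_i\le r$. Let $\theta\in[0,1]$ be the clock's activity on $u$. The mean field of the pair is $(\kappa+r+\theta\omega)/2$. This exceeds the field of an enabled outsider by at least
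$$(\kappa-r+2-\theta\omega)/2\ge3/4,$$
and that of a disabled outsider by at least $(\kappa-r)/2$. At $\theta=1$, the new winner leads the blank by at least $r+\omega-\kappa=1/2$.

All moves are therefore valid, and the resting configurations are stable at level 0. Apply the lemma with $P=600R^2$ and use the pulses of section 2.4. There are $O(\ell)$ registers of bounded size, and each instruction takes nine pulses. This proves the first part of Theorem 2.

**Optimality.** At fixed $G$, the equilibria with a given set of active units form a convex set. Such a set contains at most one isolated equilibrium, so $m\le2^{N+1}$. Also, there are fewer than $2^{L+1}$ words of at most $L$ pulses, while there are $m^m$ functions $\Delta$. ∎

### 2.6 When routing cannot displace a winner

In the simplest maps of Rutishauser and Douglas, the state is the identity of a dominant, strongly self-exciting unit. If lateral coupling is weak, such a state is protected against inputs of any speed.

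**Theorem 3.** *Let $W=\alpha\,\mathrm{Id}+C$ with $1<\alpha<2$. Let $C$ be nonnegative, not necessarily symmetric, with row sums at most $\gamma\in(0,1]$. Let $T_{inh}(t)$ be any locally bounded measurable input, and let there be no noise. Suppose that $x_1(0)>0$, that $x_i(0)\le x_1(0)/4$ for $i\ne1$, and that another unit first reaches $x_1/2$ at time $t_1$. Then*

$$\Lambda:=\max\Big(1,\ \log\frac{\max_{[0,t_1]}x_1}{\min_{[0,t_1]}x_1}\Big)\ \ge\ \frac{\alpha-1}{200\,\gamma}.$$

The proof is in section 4.5. The order of the bound is sharp. Take $T=0$, two units with $C_{12}=C_{21}=\gamma$, and $\mathbf x(0)=(1,0)$, and keep the inhibitory unit silent. Then $x_2/x_1=\tanh\gamma t$ reaches $1/2$ before time $1/\gamma$, with $\Lambda\le1+(\alpha-1)/\gamma$.

## 3 Discussion

The construction of Rutishauser and Douglas uses a second map, directed excitatory pathways and symbol-specific input wiring. Theorem 1 removes all three. It keeps linear size, a switching time independent of the number of states, and analog routing. The units $u$ and $v$ still correspond to transitions, but they are ordinary members of the map and receive no external input. Theorem 2 removes this last specialization too. The transition table then resides in the waveform, which is why the waveform must be long.

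Later neuronal state machines have retained directed connections and targeted inputs. Rutishauser, Douglas and Slotine (2011) gave stability conditions for coupled maps with transition neurons. Ashwin and Postlethwaite (2021) realized directed graphs as excitable networks with asymmetric weights. Cotteret et al. (2024) embedded automata in attractor networks using asymmetric transition terms and a different mask for each symbol.

Symmetry alone is known not to prevent computation. Orponen (1996) and Šíma and Orponen (2003) simulated convergent asymmetric networks by symmetric ones under the control of a clock. Our data registers follow that idea. Their networks use threshold or saturating units with individual biases and weights of both signs. Passing activity along a chain by cycling its biases is the principle of the charge-coupled device (Boyle and Smith, 1970).

Transitions caused by a global signal have been studied in simulations, using oscillating inhibition (Recanatesi et al., 2015) or uniform pulses together with synaptic depression (Chen and Miller, 2020). Coupled mechanical bistable elements under a single drive can also act as finite state machines (Liu et al., 2024). There, the level of the drive destabilizes states. In our maps it cannot, and the transitions are instances of rate-induced tipping (Ashwin et al., 2012). We know of no earlier proof that arbitrary automata can be obtained with symmetric weights, identical thresholds and one nonspecific input.

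These are results about what the architecture can do in principle. The weights are all-to-all and precisely set, self-excitation almost cancels the leak, and the hubs carry most of the activity. The switching time given by our proof is enormous, and the tolerated noise is correspondingly small. We have not optimized either. Whether local connections and moderate constants suffice remains open.

## 4 Appendix

### 4.1 Weights and normalized equations

Set

$$K=\frac{20P^2}{\eta},\quad M=\frac{100KP}{\eta},\quad H=50KP,\quad Q=\frac{20MH}{\eta},\quad\varepsilon=\frac{\eta}{25PQH},\quad c_1=\frac{\eta}{2Q}.$$

Then $\nu_0=8K/M$. Denote the hubs by $+$ and $-$. For an activity vector $X$, let $S_j$ be its sum over $V_j$, and put

$$S_0=X_++X_-,\qquad S=\sum_{j=0}^RS_j,\qquad d=3X_--X_+ .$$

Define the quadratic form

$$E(X)=\frac12\sum_{i,k\in V}J_{ik}X_iX_k+\sum_{i\in V}\Big(h_i\frac{S_0}{M}+\sigma_id\Big)X_i-\frac K2d^2,$$

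and write $\varphi_i=\partial E/\partial X_i$. Let $A$ be the Hessian of

$$E+\frac Q2\Big(2S^2-\sum_{j=1}^RS_j^2-\frac{S_0^2}{M}\Big).$$

The Hessian of $E$ has entries of size at most $9K$, so the entries of $A$ lie in $(0,3Q)$. The map is

$$W=\mathrm{Id}+\varepsilon A,\qquad b=2\varepsilon Q .$$

We use the slow time $s=\varepsilon t$, with derivatives denoted by primes. Put $X=\varepsilon Q\mathbf x/G$, $U=QI/G$ and $\nu=G'/G$. Define

$$\lambda_j=Q(S_j-1)\ \ (j\ge1),\qquad\lambda_0=Q(S_0/M-1),\qquad Z=U-Q(2S-1).$$

Thus $\lambda_j$ is the effective inhibition of group $j$, where the hubs form group 0, and $Z$ measures the lag of the inhibitory unit. That unit is active whenever $S\ge2$, because $G\ge T$. For a unit $i$ in group $j$, Eq 1 then becomes

$$X_i'=\max\big(-X_i/\varepsilon,\ \varphi_i-\lambda_j-Z+\xi_i\big)-\nu X_i,\tag{3}$$

$$\varepsilon Z'=-Z+\xi_I-\varepsilon(\nu U+2QS').\tag{4}$$

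The noise terms $\xi$ have size at most $\eta/2$. By Eq 2, $|\nu|\le16KP/M=0.16\eta$.

Let $\tilde d=M+2(X_--X_+)$, so that $d-\tilde d=S_0-M$. For $c$ stable at $D$, we call the map *settled* at $(c,D)$ if:

- **(S1)** the units of $V$ other than the winners have total activity at most $\varepsilon\eta$;
- **(S2)** $|\lambda_j|\le H$ for $j\ge0$, and $|Z|\le\eta$;
- **(S3)** $|\tilde d-D|\le\eta/2$;
- **(S4)** $\lambda_j\ge\varphi_{c_j}-0.1$ for $j\ge1$.

Since $\mathbf x=2GX/b$, part 1 of the lemma follows from (S1) and (S2).

### 4.2 Bounds during a move

Assume the hypotheses of part 3. Consider the maximal time interval starting at 0 on which

$$|\lambda_j|<H+1,\qquad|Z|<2\eta,\qquad\operatorname{dist}(\tilde d,[D,D'])<0.6\eta,\qquad\varphi_i-\lambda_j<-0.3\ \text{ for outsiders }i\in V_j.\tag{5}$$

Here $[D,D']$ is the interval between the two levels. We verify Eq 5 at time 0 below. We then improve each of its inequalities, which shows that the interval cannot end.

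**Consequences of Eq 5.** We have $|S_j-1|\le\eta/10$ for $j\ge1$, and $|S_0-M|\le\eta/10$. Both hubs exceed $M/5$, and $2\le S\le2M$.

Outsiders start with $X_i/\varepsilon\le\eta$. They therefore take the first branch of Eq 3 and decay at rate $1/\varepsilon+\nu$. Their total stays at most $\varepsilon\eta$.

Each register is consequently within $\ell^1$ distance $\eta$ of the segment between its two winners. So there are $z\in[c,c']$ and $\bar D\in[D,D']$ such that

$$|\varphi_i-F_i(z,\bar D)|\le P(R\eta+2\eta)\le0.003\qquad(i\in V).\tag{6}$$

At time 0, the same estimate holds with $(z,\bar D)=(c,D)$ by (S1)–(S3). Stability of $c$ and (S4) then give the last inequality of Eq 5. The others hold at time 0 by (S2) and (S3).

Register units have $|\varphi_i|\le4P^2$. For the hubs,

$$\varphi_+=\frac{h\cdot X}{M}-(\sigma\cdot X-Kd),\qquad\varphi_-=\frac{h\cdot X}{M}+3(\sigma\cdot X-Kd).$$

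Hence every unit has $|\varphi_i|+|\nu|X_i\le H-4$. The hubs take the second branch of Eq 3, and every unit has $|X_i'|\le2H$. The outsiders have total speed at most $2\eta$, and there are at most $2R+2$ other units. Therefore

$$\sum_i|X_i'|\le5PH,\qquad|\varphi_i'|\le20P^2H\quad(i\in V).\tag{7}$$

These bounds do not involve the number of outsiders.

**Group totals.** If $\lambda_j\le-H$, every unit of group $j$ increases. If $\lambda_0\ge H$, both hubs decrease. If $\lambda_j\ge H$ for some $j\ge1$, then

$$S_j'\le-\sum_{i\in V_j}\min(X_i/\varepsilon,3)+\eta\le-\min(S_j/\varepsilon,3)+\eta<0 .$$

Thus $|\lambda_j|\le H$ is preserved.

**Inhibitory lag.** We have $|U|\le5QM$, so Eq 7 gives
$$\varepsilon|\nu U+2QS'|\le11\varepsilon PQH\le\eta/2 .$$
By Eq 4, $|Z|\le\eta$ is preserved.

**The level.** Subtracting the two hub equations eliminates $\lambda_0$ and $Z$:

$$\tilde d\,'=8(\sigma\cdot X-Kd)+\nu(M-\tilde d)+2(\xi_--\xi_+)=8K(D'-\tilde d+\chi),$$

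where

$$\chi=\zeta-\frac{(D'+\zeta)\tilde d}{M}-(S_0-M)+\frac{\sigma\cdot X}{K}+\frac{\xi_--\xi_+}{4K}.$$

The first, third and fourth terms have size at most $\eta/10$, and the other two at most $\eta/100$. So $|\chi|\le0.4\eta$. It follows that $\tilde d$ stays within $\eta/2$ of $[D,D']$. For $s\ge1$, we also have

$$|\tilde d-D'|\le0.4\eta+(2P+1)e^{-8K}\le\eta/2 .\tag{8}$$

**Outsiders.** Let $\psi_j=(\varphi_{c_j}+\varphi_{c'_j})/2$, and let $n_j\in\{1,2\}$ be the number of units in the pair. Bound Eq 3 from below by its second branch for the pair and by its first branch for outsiders. This gives

$$S_j'\ge n_j(\psi_j-\lambda_j)-8\eta .$$

Using Eq 7, we obtain

$$\psi_j-\lambda_j\ge0.05\quad\Longrightarrow\quad(\psi_j-\lambda_j)'\le20P^2H-0.04Q\le-2H.\tag{9}$$

At time 0, stability of $c$ gives $\psi_j\le\varphi_{c_j}$, so $\psi_j-\lambda_j\le0.1$ by (S4). By Eq 9, this inequality is preserved. Condition (a) and Eq 6 now give $\varphi_i-\lambda_j\le-0.39$ for outsiders.

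Every inequality in Eq 5 has been improved, so all these bounds hold for as long as Eq 2 does. If $(c',D')=(c,D)$, they include (S1)–(S4) at all times.

### 4.3 Completion of a move

Suppose $c_1\ne c_1'$. For $s\ge1$, Eq 8 allows us to take $\bar D=D'$ in Eq 6. Condition (b) gives $\varphi_{c'_1}-\varphi_{c_1}\ge0.49$. Since $\lambda_1\ge\psi_1-0.1$, the second branch of Eq 3 for the old winner is at most $-0.14$. Hence

$$X_{c_1}'\le-\min\big(X_{c_1}/(2\varepsilon),\ 0.1\big).$$

The old winner has activity at most $1.1$. It falls to $0.2\varepsilon$ within time 11, and to $\varepsilon\eta/(2P)$ within one more unit of time.

For $s\ge13$, we can therefore choose $z$ in Eq 6 with register 1 at $c_1'$. This is also true if $c_1=c_1'$. Condition (b) now applies to all other changing registers, and the same argument removes their old winners by $s=25$. The outsiders have decayed to a total below $\varepsilon\eta/2$ by then. Thus (S1) holds for $c'$ from $s=25$ on.

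The derivation of Eq 9 can now be repeated with the single unit $c_j'$ in place of the pair. The gap $\varphi_{c'_j}-\lambda_j$ is at most $2H$, so (S4) holds from $s=26$ on. Conditions (S2) and (S3) were proved in section 4.2. This proves part 3 of the lemma.

### 4.4 Existence and stability of the memory states

Let $c$ be stable at level 0. A settled state exists: take $X_+=3M/4$, $X_-=M/4$, $X_{c_j}=1+H/Q$, all other activities zero, and $Z=0$.

At constant $G$ and without noise, a settled trajectory remains settled. It stays in the linear regime in which the winners and hubs take the second branch of Eq 3, and all other units decay at rate $1/\varepsilon$. We show that this linear system is stable.

Let $A_c$ be the restriction of $A$ to the winners and hubs, and put $B=2Q\mathbf 1\mathbf 1^{\mathsf T}-A_c$. A vector $X$ on these units is determined by $\mathbf S=(S_1,\dots,S_R)$, $S_0$ and $d$. Bounding the cross terms in $E$ gives

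$$X^{\mathsf T}BX\ge(Q-3P^2)|\mathbf S|^2+(Q-P^2)\frac{S_0^2}{M}+(K-P^2)d^2 .$$

So $B$ is positive definite. So is $\mathrm{Id}-\varepsilon A_c$, because $3\varepsilon Q(R+2)<1$.

An eigenvector $(X,U)$ of the active part, with eigenvalue $\varrho$, satisfies

$$\varrho X=A_cX-U\mathbf 1,\qquad(1+\varepsilon\varrho)U=2Q\,\mathbf 1^{\mathsf T}X .$$

Here $X\ne0$. Eliminating $U$ and multiplying by the conjugate transpose $X^*$ yields

$$\varepsilon|X|^2\varrho^2+X^*(\mathrm{Id}-\varepsilon A_c)X\,\varrho+X^*BX=0 .$$

All three coefficients are positive, so $\operatorname{Re}\varrho<0$.

Every settled trajectory therefore converges to the unique equilibrium of the linear system. This equilibrium is settled, because (S1)–(S4) are closed conditions. No unit is at threshold there, so it is exponentially stable for the full network. This proves part 2 and completes the lemma. ∎

### 4.5 Range needed to displace a winner

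We prove Theorem 3, working in the original time on $[0,t_1]$. Since $\dot x_1\ge-x_1$, the rate $x_1$ stays positive. Put $\iota=I/x_1\ge0$ and $\mu=1+\dot x_1/x_1$. By Eq 1,

$$\max(0,\alpha-\iota)\le\mu\le3,\qquad\dot\iota\ge-\mu\iota .$$

The second inequality follows from $\dot I\ge-I$. Over any subinterval, $|\int(\mu-1)\,dt|\le\Lambda$.

For another unit $i$, let $\rho=x_i/x_1\le1/2$. If its input is below threshold, then $\dot\rho=-\mu\rho$. Otherwise,

$$\dot\rho\le\alpha\rho+\gamma-\iota-(\alpha-\iota)\rho=\gamma-\iota(1-\rho)\le\gamma-\iota\rho .$$

In both cases,

$$\dot\rho\le\gamma-k\rho,\qquad k=\min(\iota,\mu)\ge0.\tag{10}$$

We claim that $\int k\,dt\ge1/10$ over every subinterval of length $L=4\Lambda/(\alpha-1)$.

Suppose first that $\iota\le1/2$ throughout its first half. Then $k=\iota\ge\alpha-\mu$ there, and
$$\int k\,dt\ge(\alpha-1)L/2-\Lambda=\Lambda\ge1 .$$

Otherwise, $\iota(t_0)>1/2$ at some time $t_0$ in the first half. Let $w(t)=\int_{t_0}^t\mu$. At least $2\Lambda$ units of time remain, so $w$ reaches 1 within the subinterval. We have $\iota\ge e^{-w}/2$ and $\mu\le3$, and hence $k\ge\mu e^{-w}/6$. Therefore
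$$\int k\,dt\ge(1-e^{-1})/6>1/10 .$$
This proves the claim.

Integrate Eq 10 for the unit that reaches $x_1/2$, dividing time into intervals of length $L$ backwards from $t_1$:

$$\frac12\le\frac14+\gamma L\sum_{j\ge0}e^{-j/10}\le\frac14+\frac{44\,\gamma\Lambda}{\alpha-1}.$$

Thus $\Lambda\ge(\alpha-1)/(176\gamma)$, which implies Theorem 3. ∎
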